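# The Sample–Time Tradeoff for Learning Multi-Index Models on General SubGaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-index model with subGaussian inputs can be learned from $\tilde O(d_{\rm eff})$ samples, in time exponential in the effective dimension $d_{\rm eff}$. We determine how many more samples are needed when less time is available. For a link of degree $s\ge2$ and any $D\ge s$, we give a learner that runs in time $d^{O(D)}$ and uses $\tilde O\big(D(1+d_{\rm eff}/D)^{s/2}\big)$ samples. The input distribution is unknown and the labels are arbitrary. In particular, $\tilde O(d_{\rm eff}^{s/2})$ samples suffice in polynomial time, for odd as well as even $s$. Moreover, every Lipschitz link can be learned to fixed accuracy from $\tilde O(d_{\rm eff}^{1+\delta})$ samples in subexponential time. Under the standard conjecture on noisy XOR, the tradeoff is optimal for every degree $s\ge3$ and every subexponential time budget. For even degrees, we attain it with the mean-field Langevin algorithm on a network with tensor-valued weights. Finally, we show unconditionally that on every weight manifold, the inverse temperature and the log-Sobolev constant of the population mean-field dynamics are constrained by the same curve.

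## 1 Introduction

The cost of learning a function of a few unknown linear projections is by now well understood for Gaussian inputs. About $d$ samples are enough with unlimited computation, while efficient algorithms use about $d^{1\vee k^\star/2}$ samples, where $k^\star$ is the generative leap exponent [DPLB24, DLB25]. This theory is built on Hermite expansions, and does not apply when the input distribution is unknown and has no symmetry.

Mousavi-Hosseini, Wu and Erdogdu [MWE24] removed the Gaussian assumption. On any subGaussian input, they showed that the mean-field Langevin algorithm (MFLA) learns Lipschitz multi-index models from $\tilde O(d_{\rm eff})$ samples, where $d_{\rm eff}$ is the ratio of the total input variance to the variance along the target. Their running time is $e^{\tilde O(d_{\rm eff})}$. Two issues remain.

- **Intermediate budgets.** In polynomial time, a link of degree $s$ can be learned from about $d^s$ samples by polynomial regression, or from $d^{\lceil s/2\rceil}$ samples by a quadratic model on random features [CBL+20]. To our knowledge, no result for general inputs connects these bounds to that of [MWE24]. For odd $s$, even the polynomial-time exponent was undetermined.
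- **The role of geometry.** It was proposed in [MWE24] to remove the exponential cost by placing the weights on a positively curved manifold. Whether this is compatible with the sample complexity $d_{\rm eff}$ was left open.

### 1.1 Our Contributions

Our first question is the following.

> *With no structure on the inputs beyond their tails, how many samples are needed for a given running time?*

For a link of degree $s$ and $s\le D\le d_{\rm eff}$, the answer is

$$
n=\tilde O\Big(d_{\rm eff}\,\big(d_{\rm eff}/D\big)^{s/2-1}\Big)\quad\text{samples in time}\quad d^{O(D)}.\tag{1.1}
$$

Theorem 1 and Corollary 2 prove this upper bound with arbitrary labels. At $D=d_{\rm eff}$ it gives the dimension dependence of [MWE24], and at $D=s$ it gives $d_{\rm eff}^{s/2}$ samples in polynomial time. Proposition 4 shows that any polynomial improvement would refute the noisy XOR conjecture. We then ask:

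> *Can mean-field Langevin training reach this curve, and can a better geometry beat it?*

Theorem 5 shows that MFLA reaches it for even $s$, with finite width and in discrete time. This case suffices for all Lipschitz links. Theorem 6 rules out the proposed use of curvature. If the inverse temperature is polynomially below the right-hand side of (1.1), then on any manifold either nothing is learned or the log-Sobolev constant is $e^{\Omega(D)}$, up to polynomial factors.

### 1.2 Related Works

**Learning low-dimensional targets.** Sharp exponents are known for Gaussian and spherically symmetric inputs [DPLB24, DLB25, LM26]. Gradient descent attains nearly linear sample complexity for generic Gaussian models [ZWFL25]. Such inputs can be much easier than the worst case: noiseless polynomial links need only $\tilde O(d)$ Gaussian samples [CM20]. Robust classification under logconcave inputs is studied in [DKM26], and low-temperature minimizers of the mean-field objective in [SWLS26]. The closest polynomial-time result is [CBL+20], which also considers a data-dependent regularizer. The lowest level of our network in Section 4.1 resembles their model.

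**Refutation and the Kikuchi hierarchy.** The shape of (1.1) is familiar from random XOR and tensor PCA [RRS17, WEM19, Has20]. It was extended to XOR on arbitrary hypergraphs in [AGK21, GKM22, HKM23]. We borrow four ideas from this area:

- the Rademacher analysis of a sum-of-squares relaxation [BM16];
- the lift to symmetric tensors [WEM19, Has20];
- the reweighting of an irregular matrix [HKM23];
- the squaring step for odd degree [CGL07, BM16].

Lower bounds for learning from constraint satisfaction appear in [DLS13, BM16].

For odd degree, the arguments for arbitrary hypergraphs use a combinatorial decomposition, which is not available for dense vectors. Our main technical contribution, Lemmas 9 and 10, replaces that decomposition by linear algebra.

**Notation.** Norms are Euclidean for vectors and tensors, and operator norms for matrices. Constants in $\lesssim$ and $O(\cdot)$ may depend on $s$, $k$ and the constants in our assumptions. The symbol $\tilde O$ also hides powers of $\log(nd)$. We take $n,d\ge2$, and $\sigma_j,\sigma_j'$ are independent uniform signs. Time is counted in arithmetic operations.

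## 2 Preliminaries: Ridge Polynomials and Symmetric Tensors

**Statistical model.** We observe i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$. The loss $\ell(\cdot,y)$ is nonnegative, convex and 1-Lipschitz. The risk is $J(f)=\mathbb E\,\ell(f(x),y)$, and we assume $J(0)<\infty$. We compete with a multi-index predictor $g(Ux/r_x)$, where $U\in\mathbb R^{k\times d}$ is unknown, $\|U\|\le1$ and $k=O(1)$. Nothing is assumed about the law of $y$ given $x$.

**Assumption 1.** Let $c_x^2=\mathbb E\|x\|^2$ and $r_x^2=\mathbb E\|Ux\|^2$. The variables $\|x\|/c_x$ and $\|Ux\|/r_x$ have subGaussian norm $O(1)$.

Following [MWE24], set $d_{\rm eff}=c_x^2/r_x^2$. As there, hyperparameters may depend on $r_x$ and $d_{\rm eff}$.

We work with a larger class of comparators. A *ridge polynomial* of degree $s$ and weight $B\ge1$ is a two-layer network, of any width, of the form

$$
f(x)=\sum_i a_i\langle v_i,x\rangle^s,\qquad \sum_i|a_i|\le B,\qquad \|v_i\|\le1 .
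$$

Once a constant coordinate is appended to $x$, these include all multi-index polynomials of degree at most $s$.

**Symmetric tensors.** Let $\mathrm{Sym}^m(\mathbb R^p)$ be the space of symmetric tensors of order $m$, and let $\mathrm{Sym}$ be the orthogonal projection onto it. Write $\Theta[\xi^{\otimes t}]$ for the contraction of $t$ slots of $\Theta$ with $\xi$. The contraction operator and its adjoint are

$$
\mathsf a_t(\xi)\Theta=\Theta[\xi^{\otimes t}],\qquad \mathsf a_t(\xi)^\top\Theta=\mathrm{Sym}(\xi^{\otimes t}\otimes\Theta).
$$

For a unit vector $v$, we have $\|\mathsf a_q(x)v^{\otimes D}\|^2=\langle v,x\rangle^{2q}$. Thus a neuron of even degree is a quadratic form in $v^{\otimes D}$. Increasing $D$ leaves the value of this form unchanged but shrinks its gradient at $v^{\otimes D}$. This is how computation is exchanged for samples.

## 3 Learning Multi-Index Models at Every Time Budget

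We relax the set of probability measures over neurons. Fix $2\le s\le D$, let $q=\lfloor s/2\rfloor$, and fix points $x_1,\dots,x_n$. For indeterminates $w\in\mathbb R^d$ and $w_0\in\mathbb R$, put $z_j=\langle w,x_j\rangle$ and

$$
V=\frac1{\sqrt{q+2}}\Big(1,\ w,\ \big(z_j^t/\sqrt n\big)_{j\le n,\,1\le t\le q},\ w_0\Big)\in\mathbb R^p,\qquad p=d+nq+2 .
$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $(w,w_0)$ of degree at most $10sD$ such that

$$
\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}\big[(\|V\|^2-1)h\big]=0,\qquad \tilde{\mathbb E}h^2\ge0,\qquad \tilde{\mathbb E}\big[(1-z_j^2)h^2\big]\ge0\tag{3.1}
$$

for all $j$ and all $h$ allowed by the degree bound. Every distribution on $\{\|w\|\le1,\ \max_j|z_j|\le1\}$ gives a pseudo-expectation, with $w_0$ acting as a slack variable.

**Algorithm 1.** The inputs are an even number $n$ of samples, parameters $s,D,N,B$, and a query $x$.

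1. Discard the labels of the last $n/2$ samples, replace $x_n$ by the query, and shuffle these $n/2$ points. Set to zero every point with $\|x_j\|^2>N$.
2. Over pairs of pseudo-expectations, minimize $\frac2n\sum_{j\le n/2}\ell(f_j,y_j)$ to accuracy $1/n$, where $f_j=B(\tilde{\mathbb E}_1z_j^s-\tilde{\mathbb E}_2z_j^s)$.
3. Return as $\hat f(x)$ the value $f_j$ at the position of the query.

### 3.1 Statistical and Computational Complexity

**Theorem 1.** *Let $f$ be a ridge polynomial of degree $s$ and weight $B$ with $\mathbb Ef(x)^2\le B^2$. Suppose that $\|x\|^2\le N$ and $\max_i|\langle v_i,x\rangle|\le1$ with probability at least $1-n^{-2}$. Then Algorithm 1 runs in time $\mathrm{poly}(n)\,d^{O(D)}$, and*

$$
\mathbb E\,J(\hat f)-J(f)\ \lesssim\ B\sqrt{\frac{D\,(1+N/D)^{s/2}\,\log(nd)}{n}} .
$$

**Corollary 2.** *Let Assumption 1 hold.*

*(a) Let $g$ be a polynomial of degree at most $s$ with coefficients $O(1)$. For any $D\ge s$, expected risk at most $J(g(U\cdot/r_x))+\varepsilon$ is achieved in time $\mathrm{poly}(n)\,d^{O(D)}$ with*

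$$
n=\tilde O\big(D(1+d_{\rm eff}/D)^{s/2}\,\varepsilon^{-2}\big).
$$

*(b) Let $g$ be $O(1)$-Lipschitz with $|g(0)|=O(1)$, and fix $\varepsilon>0$. The same holds for an even $s=O(\varepsilon^{-2})$, with constants depending on $\varepsilon$. In particular, for $0<\delta\le s/2-1$, one can use $\tilde O(d_{\rm eff}^{1+\delta})$ samples and time $\exp\big(\tilde O(d_{\rm eff}^{\,1-2\delta/(s-2)})\big)$.*

| Work | Inputs | Samples | Time |
|---|---|---|---|
| Polynomial regression | general | $d^{s}$ | polynomial |
| [CBL+20] | on the sphere, nondegenerate features | $d^{\lceil s/2\rceil}$ | polynomial |
| [MWE24] | subGaussian | $d_{\rm eff}$ | $e^{\tilde O(d_{\rm eff})}$ |
| **Corollary 2**, $D=s$ | subGaussian | $d_{\rm eff}^{s/2}$ | polynomial |
| **Corollary 2**, $D\le d_{\rm eff}$ | subGaussian | $d_{\rm eff}(d_{\rm eff}/D)^{s/2-1}$ | $d^{O(D)}$ |

*Table 1: Dimension dependence for links of degree $s$, omitting logarithms in the sample size.*

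**Remark.** Theorem 1 also allows the number of indices to grow. Consider $k^{-1/2}\sum_{i\le k}g_i(\langle u_i,x\rangle)$, with unit vectors $u_i$, degree-$s$ links with bounded coefficients, and an isotropic subGaussian vector $x$. Its weight is $\tilde O(\sqrt k)$, so $\tilde O(kd^{s/2})$ samples suffice in polynomial time.

Theorem 1 rests on the following bound, in which the points are arbitrary.

**Theorem 3.** *For all $2\le s\le D$ and all $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_j\|^2\le N$,*

$$
\mathbb E_\sigma\,\sup_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\sum_{j=1}^n\sigma_j\langle w,x_j\rangle^s\ \lesssim\ \sqrt{n\,D\,(1+N/D)^{s/2}\log(nd)} .
$$

For $s$-sparse sign vectors, Theorem 3 and polarization recover the tradeoff of [GKM22, HKM23] for refuting XOR on an arbitrary hypergraph.

The even case takes one matrix concentration inequality. For odd $s$, squaring the sum produces a variance that involves the Gram matrices $(\langle x_j,x_l\rangle^t)_{jl}$, and for arbitrary points these have eigenvalues that are too large. The redundant coordinates of $V$ are there to fix this. They make $z_j^t$ both a degree-$t$ function and a linear function of $V$. After a suitable projection, we can use the first representation on the small eigenvalues and the second on the large ones.

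### 3.2 Optimality of the Tradeoff

Fix $s\ge3$ and $u\in\{\pm d^{-1/2}\}^d$. Choose a uniformly random $s$-subset $S\subset[d]$ and set

$$
x=\sqrt{d/s}\,\sum_{i\in S}\sigma_ie_i,\qquad \chi_u(x)=\prod_{i\in S}\sigma_i\,\mathrm{sign}(u_i),\qquad y=\begin{cases}\chi_u(x)&\text{with probability }3/4,\\-\chi_u(x)&\text{otherwise.}\end{cases}\tag{3.2}
$$

The projection $\langle u,x\rangle$ takes $s+1$ values and determines $\chi_u(x)$. Hence $\chi_u$ is a single-index polynomial of degree $s$. Assumption 1 holds with $r_x=1$ and $d_{\rm eff}=d$. For this model we use the loss $\ell(t,y)=\sqrt{1+(t-y)^2}-1$.

**Noisy XOR conjecture.** For all $\gamma\in(0,1)$ and $c>0$, no algorithm running in time $\exp(O(d^\gamma))$ distinguishes, with constant advantage, $O(d^{\,s/2-\gamma(s/2-1)-c})$ samples from (3.2) with uniform $u$ from samples with independent uniform labels.

The conjecture says that the algorithms of [RRS17, WEM19] have the optimal exponent. Matching sum-of-squares lower bounds are proved in [KMOW17].

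**Proposition 4.** *Assume the conjecture. For each $s\ge3$ there is $\varepsilon_0>0$ such that the following holds for all $\gamma\in(0,1)$ and $c>0$. No learner with training and prediction time $\exp(O(d_{\rm eff}^\gamma))$ achieves the guarantee of Corollary 2(a) with $\varepsilon=\varepsilon_0$ from $d_{\rm eff}^{\,s/2-\gamma(s/2-1)-c}$ samples, even for $k=1$ and $d_{\rm eff}=d$.*

## 4 Mean-Field Langevin Dynamics along the Tradeoff

### 4.1 Attaining the Curve in the Euclidean Setting

Let $s=2q\le D$. Append a zero coordinate to $x$, so that each $v_i$ can be padded to a unit vector. A neuron is a pair $w=(\omega_1,\omega_2)$ of tensors in $\mathrm{Sym}^D(\mathbb R^{d+1})$, so it has $M=2\binom{d+D}{D}$ parameters. Define

$$
A(x)=\min\big(\mathsf a_q(x)^\top\mathsf a_q(x),\ \iota\big),\qquad H(x)=A(x)\oplus(-A(x)),\qquad \Psi(x;w)=\langle w,H(x)w\rangle,
$$

where the minimum is applied to eigenvalues. The network is $\hat y(x;W)=\frac1m\sum_j\Psi(x;w_j)$. Put

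$$
\Lambda_0=\log(100Mn),\qquad \varepsilon_n=\sqrt{(1+qN/D)^q\Lambda_0/n},\qquad \iota=n\varepsilon_n/\Lambda_0 .
$$

The objective combines the empirical risk, a penalty on $\nabla_w\Psi$, and weight decay:

$$
\Phi(W)=\frac1n\sum_i\ell\big(\hat y(x_i;W),y_i\big)+\frac{3}{\iota mn}\sum_{i,j}\|H(x_i)w_j\|^2+\frac{6\varepsilon_n}m\sum_j\|w_j\|^2 .
$$

We start from independent $w_j^0\sim\mathcal N(0,I/\beta)$ and run MFLA with standard Gaussian $\xi_j^l$:

$$
w_j^{l+1}=w_j^l-m\eta\nabla_{w_j}\Phi(W^l)+\sqrt{2\eta/\beta}\;\xi_j^l .\tag{4.1}
$$

**Theorem 5.** *Suppose $\ell(\cdot,y)$ is $C^2$ with second derivative at most 1, $J(0)\le B$, $\mathbb E\|x\|^{2s}\le N^s$ and $\varepsilon_n\le1$. There are choices of $\beta,m,\eta^{-1},l$, all polynomial in $(M,n,B)$, with the following property. For any ridge polynomial $f$ of degree $s$ and weight $B$ with $\max_i\mathbb E\langle v_i,x\rangle^{2s}\le1$, with probability at least $0.9$,*

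$$
J\big(\hat y(\cdot\,;W^l)\big)-J(f)\ \lesssim\ B\varepsilon_n .
$$

Consequently MFLA achieves, with probability $0.9$, the bounds of Corollary 2(a) for even $s$ and of Corollary 2(b). For polynomial links it needs only $2s$ moments.

### 4.2 A Lower Bound in Every Riemannian Setting

Now let $\mathcal W$ be any Riemannian manifold, and let $\tau$ be any absolutely continuous probability measure on it. Let $\Psi$ be any activation, $C^1$ in $w$, such that

$$
\int\Psi(x;w)\,d\tau(w)=0,\qquad \sup_w\mathbb E_x\Psi(x;w)^2\le\iota^2,\qquad \sup_w\mathbb E_x\|\nabla_w\Psi(x;w)\|\le L_\Psi .
$$

These choices may depend on the input law and on the link, but not on $u$. Write $\mathcal J(\mu)=J(\int\Psi\,d\mu)$ and $\mathcal F_\beta(\mu)=\mathcal J(\mu)+\beta^{-1}\mathcal H(\mu\,|\,\tau)$, where $\mathcal H$ is the relative entropy.

The standard convergence theory [NWS22, Chi22] requires a log-Sobolev inequality for $\nu_\mu\propto e^{-\beta\mathcal J'[\mu]}\tau$ along the trajectory. This is the inequality $\mathcal H(\cdot\,|\,\nu_\mu)\le\frac12C_{\rm LSI}\,\mathcal I(\cdot\,|\,\nu_\mu)$, where $\mathcal I$ is the relative Fisher information. We bound its constant from below at the initialization $\mu=\tau$.

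**Theorem 6.** *Consider the model (3.2). Let $D\ge1$ and suppose*

$$
\beta\iota\le\frac D3\Big(\frac d{4sD}\Big)^{s/2}.
$$

*Then for at least 70% of the vectors $u$, either $\inf_\mu\mathcal F_\beta(\mu)\ge\mathcal F_\beta(\tau)-6/\beta$, or*

$$
C_{\rm LSI}(\nu_\tau)\ \ge\ \frac{e^{3D}}{300\,\beta^2L_\Psi^2}.
$$

The question in [MWE24, Section 4] is whether an accurate measure $\bar\mu$ can have entropy $\bar\Delta\asymp d_{\rm eff}$ while curvature keeps $C_{\rm LSI}$ small at $\beta=\bar\Delta/\varepsilon$. Such a measure lowers $\mathcal F_\beta$ by a constant, which excludes the first alternative. If $\iota=O(1)$ and $L_\Psi=\mathrm{poly}(d)$, Theorem 6 then gives $C_{\rm LSI}=e^{\Omega(d)}$. So for the population objective the answer is negative on every manifold, already for a cubic single-index model.

More generally, the Euclidean generalization bound of [MWE24] requires $n\gtrsim\beta\iota^2$. For $\iota\ge1$, combining that bound with a log-Sobolev inequality cannot improve on (1.1).

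## 5 Conclusion

The exponential-time guarantee of [MWE24] is one endpoint of a curve that reaches polynomial time at $d_{\rm eff}^{s/2}$ samples. The whole curve is attainable without knowledge of the input distribution and without any assumption on the labels. Our results have the following limitations.

- Optimality among all algorithms is conditional, and is in the worst case over inputs. Theorem 6 is unconditional, but it bounds a population log-Sobolev constant rather than a running time.
- For odd $s$, the sharp exponent requires a convex program for each query. For even $s$, MFLA uses tensor-valued weights. We do not know whether a standard ReLU network can attain (1.1).
- For Lipschitz links, our bounds are useful at fixed accuracy. The constants grow superpolynomially in $1/\varepsilon$.

## A Proofs of Section 3

In Sections A.1–A.3 we replace $N$ by $N+D$ and write $\rho=N/D\ge1$. For a polynomial $h$, let $\mathsf S(h)=\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}h$.

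### A.1 Basic Tools

Write $h\equiv h'$ if $h-h'$ is a multiple of $\|V\|^2-1$. Write $h\le_*h'$ if, up to such a multiple, $h'-h$ is a sum of terms $g^2$ and $(1-z_j^2)g^2$. All terms used below have degree at most $10sD$, so $h\le_*h'$ implies $\tilde{\mathbb E}h\le\tilde{\mathbb E}h'$. We use the following rules.

- A relation $\le_*$ may be multiplied by a sum of squares.
- A semidefinite inequality between constant matrices gives a relation $\le_*$ when evaluated on a vector of polynomials.
- For every integer $b\ge0$, $z_j^{2b}\le_*1$.
- Acting on any one slot of a tensor, $\|\Theta\|^2\equiv\|\Theta[V]\|^2+\|(I-VV^\top)\Theta\|^2$. Hence contracting with $V$ and applying $I-VV^\top$ both decrease squared norms in the sense of $\le_*$.

We also use two published inequalities. First, for independent bounded symmetric $M\times M$ random matrices $X_j$, subadditivity of the matrix cumulant generating function [Tro12, Lemma 3.4] gives

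$$
\mathbb E\,\mathrm{tr}\exp\Big(\sum_jX_j-\sum_j\log\mathbb Ee^{X_j}\Big)\le M.\tag{A.1}
$$

Second, for 1-Lipschitz functions $\phi_j$ and any function $c$, the contraction inequality [MZ03] states that

$$
\mathbb E\sup_\theta\Big\{c(\theta)+\sum_j\sigma_j\phi_j(h_j(\theta))\Big\}\le\mathbb E\sup_\theta\Big\{c(\theta)+\sum_j\sigma_jh_j(\theta)\Big\}.\tag{A.2}
$$

**Lemma 7.** *Let $T_j$ be symmetric $M\times M$ matrices, $M\ge2$, and let $\theta>0$. There is a random variable $\Lambda\ge0$ with $\mathbb Ee^\Lambda\le2M$ such that*

$$
\sum_j\sigma_jT_j\preceq\frac\theta2\sum_jT_j^2+\frac\Lambda\theta I .
$$

*In particular, $\mathbb E\Lambda\lesssim\log M$ and $\mathbb E\Lambda^2\lesssim\log^2M$.*

**Proof.** Let $\Lambda$ be the positive part of the largest eigenvalue of $\theta\sum\sigma_jT_j-\frac{\theta^2}2\sum T_j^2$. Apply (A.1), using $\log\cosh(\theta T)\preceq\theta^2T^2/2$. ∎

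Every matrix to which we apply Lemma 7 in this appendix has $\log M\lesssim D\log(nd)$.

**Lemma 8.** *For a symmetric tensor $\Theta$ of order $t\le m$ and a vector $v$,*

$$
\|\mathrm{Sym}(\Theta\otimes v^{\otimes(m-t)})\|^2=\sum_{i}\pi_i\,\big\|\Theta[v^{\otimes(t-i)}]\big\|^2\,\|v\|^{2(m-2t+i)},
$$

*where $\pi_i$ is the probability that two independent uniform $t$-subsets of $[m]$ share exactly $i$ elements. Moreover, $\pi_i\le\binom ti(t/m)^i$ and $1-\pi_0\le t^2/m$.*

**Proof.** The symmetrization is the average, over $t$-subsets $S$, of the tensor with $\Theta$ in the slots $S$ and $v$ in the others. The inner product of the terms for $S$ and $S'$ is the displayed product, with $i=|S\cap S'|$. The bounds on $\pi$ are union bounds. ∎

Let $\xi_j\in\mathbb R^p$ equal $\sqrt{q+2}\,x_j$ in the block of $w$ and zero elsewhere, so that $z_j=\langle\xi_j,V\rangle$. For $t\le q$ and $m\ge D$, Lemma 8 gives

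$$
\|\mathrm{Sym}(\xi_j^{\otimes t}\otimes V^{\otimes(m-t)})\|^2\equiv\sum_i\pi_i\|\xi_j\|^{2i}z_j^{2(t-i)}\le_*C\rho^t .\tag{A.3}
$$

Set $\psi=V^{\otimes D}$, and let $H_j=\mathsf a_q(\xi_j)^\top\mathsf a_q(\xi_j)$ act on $\mathrm{Sym}^D(\mathbb R^p)$. Then

$$
H_j\psi=z_j^q\,\mathrm{Sym}(\xi_j^{\otimes q}\otimes V^{\otimes(D-q)}),\qquad\langle\psi,H_j\psi\rangle\equiv z_j^{2q},\qquad\|H_j\psi\|^2\le_*C\rho^q .\tag{A.4}
$$

### A.2 Proof of Theorem 3 for Even Degree

Apply Lemma 7 to the $H_j$ and evaluate on $\psi$. By (A.4),

$$
\sum_j\sigma_jz_j^{2q}\le_*C\theta n\rho^q+\Lambda/\theta .
$$

Take expectations and optimize over $\theta$. ∎

### A.3 Proof of Theorem 3 for Odd Degree

Let $s=2q+1$. We first bound quadratic forms in the signs. A direct use of Lemma 7 would lose a factor $D$ in the first term below. We avoid the loss by bounding a $D$-th power.

**Lemma 9.** *Let $L\succeq0$ be an $n\times n$ matrix with diagonal entries at most $\kappa>0$, and let $0\le a\le b\le q$. Then $Y=\sum_{j,l}\sigma_j\sigma_lL_{jl}(z_jz_l)^{a+b}$ satisfies*

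$$
\mathbb E\,\mathsf S(Y)\lesssim\big(n\kappa\rho^a+D\|L\|\rho^b\big)\log(nd).
$$

**Proof.** Let $\zeta_j$ be the columns of $L^{1/2}$ and let $v=\sum_j\sigma_jz_j^{a+b}\zeta_j$. Then $Y=\|v\|^2$ and $\sum_j\langle\zeta_j,v\rangle^2\le_*\|L\|Y$. Define

$$
T_j=\mathsf a_1(\zeta_j)^\top\otimes\mathsf a_a(\xi_j)^\top\mathsf a_b(\xi_j),\qquad\phi=v^{\otimes(D-1)}\otimes V^{\otimes(D+b)},\qquad\phi'=v^{\otimes D}\otimes V^{\otimes(D+a)} .
$$

Here $T_j$ maps $\mathrm{Sym}^{D-1}(\mathbb R^n)\otimes\mathrm{Sym}^{D+b}(\mathbb R^p)$ to $\mathrm{Sym}^{D}(\mathbb R^n)\otimes\mathrm{Sym}^{D+a}(\mathbb R^p)$. The matrices $T_j$ do not depend on the signs. The vectors $\phi,\phi'$ do, which is harmless because Lemma 7 is a matrix inequality. We have

$$
\|\phi\|^2\equiv Y^{D-1},\qquad\|\phi'\|^2\equiv Y^D,\qquad\sum_j\sigma_j\langle\phi',T_j\phi\rangle\equiv Y^{D-1}\sum_j\sigma_j\langle\zeta_j,v\rangle z_j^{a+b}=Y^D .
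$$

By (A.3), and by Lemma 8 with $t=1$ for the first tensor factor,

$$
\|T_j\phi\|^2\le_*C\rho^a\Big(\frac\kappa DY^{D-1}+\langle\zeta_j,v\rangle^2Y^{D-2}\Big),\qquad\|T_j^\top\phi'\|^2\le_*C\rho^b\langle\zeta_j,v\rangle^2Y^{D-1}.
$$

With $\varsigma^2=C(n\kappa\rho^a/D+\|L\|\rho^b)$, summing over $j$ gives

$$
\sum_j\|T_j\phi\|^2\le_*\varsigma^2Y^{D-1},\qquad\sum_j\|T_j^\top\phi'\|^2\le_*\varsigma^2Y^D .
$$

Apply Lemma 7 to the matrices $\begin{pmatrix}0&T_j\\T_j^\top&0\end{pmatrix}$. Put $\lambda=\theta\varsigma^2/2+\Lambda/\theta$ and evaluate on $(\phi',\lambda\phi)$. This yields

$$
2\lambda Y^D\le_*\lambda\big(Y^D+\lambda^2Y^{D-1}\big),\qquad\text{that is,}\qquad(Y-\lambda^2)Y^{D-1}\le_*0 .
$$

Since $Y$ is a sum of squares, so is

$$
(Y-\lambda^2)\big(Y^{D-1}-\lambda^{2(D-1)}\big)=(Y-\lambda^2)^2\sum_{i=0}^{D-2}Y^i\lambda^{2(D-2-i)} .
$$

Subtracting gives $Y\le_*\lambda^2$. With $\theta=\sqrt{\log M}/\varsigma$, we get $\mathbb E\lambda^2\lesssim\varsigma^2D\log(nd)$. ∎

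Next we remove the large eigenvalues. Let $\Pi$ be the orthogonal projection of $\mathrm{Sym}^D(\mathbb R^p)$ onto the span of $V(w,w_0)^{\otimes D}$ over all $(w,w_0)\in\mathbb R^{d+1}$, with no constraints imposed. Then $\Pi\psi=\psi$ identically. Moreover, two tensors have the same image under $\Pi$ whenever they have the same inner product with every $V(w',w_0')^{\otimes D}$. This is the construction used to restrict a reproducing kernel to a subset [Aro50].

Put $\bar H_j=\Pi H_j\Pi$. We still have $\langle\psi,\bar H_j\psi\rangle\equiv z_j^{2q}$.

**Lemma 10.** *Let $\Gamma_0$ be the all-ones matrix. There are positive semidefinite matrices $\Gamma_1,\dots,\Gamma_q$, depending only on the points, with $(\Gamma_t)_{jj}\le\rho^t$ and $\|\Gamma_t\|\le n/D$, such that for every $c\in\mathbb R^n$,*

$$
\Big\|\sum_jc_j\bar H_j\psi\Big\|^2\le_*C\sum_{t=0}^q\sum_{j,l}c_jc_l(\Gamma_t)_{jl}(z_jz_l)^{2q-t}.
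$$

**Proof.** Write $\xi_j=z_jV+\eta_j$ with $\eta_j=(I-VV^\top)\xi_j$. By (A.4),

$$
\bar H_j\psi=\sum_{t=0}^q\binom qtz_j^{2q-t}R_{t,j},\qquad R_{t,j}=\Pi\,\mathrm{Sym}(\eta_j^{\otimes t}\otimes V^{\otimes(D-t)}).
$$

It suffices to prove $\|\sum_jb_jR_{t,j}\|^2\le_*C\,b^\top\Gamma_tb$ for every vector $b$ of polynomials of degree at most $2q$. This is clear for $t=0$, since $R_{0,j}=\psi$. For $t\ge1$ we prove two bounds.

*First bound.* Since $\langle\eta_j,V\rangle\equiv0$, only the term $i=t$ of Lemma 8 survives. Let $K_t$ be the positive semidefinite matrix with entries $(\langle x_j,x_l\rangle/D)^t$. Then

$$
\Big\|\sum_jb_jR_{t,j}\Big\|^2\le_*\pi_t\Big\|\sum_jb_j\eta_j^{\otimes t}\Big\|^2\le_*\pi_t\Big\|\sum_jb_j\xi_j^{\otimes t}\Big\|^2\le_*C\,b^\top K_tb .\tag{A.5}
$$

*Second bound.* Let $e_0$ and $e_{j,i}$, for $1\le i\le q$, be the multiples of coordinate vectors that read off $\langle e_0,V\rangle=1$ and $\langle e_{j,i},V\rangle=z_j^i$. They are mutually orthogonal, with squared norms $q+2$ and $(q+2)n$ respectively. Define

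$$
\Theta_j=(-z_j)^tV^{\otimes t}+\sum_{i=1}^t\binom ti(-z_j)^{t-i}\,\mathrm{Sym}\big(e_{j,i}\otimes e_0^{\otimes(i-1)}\otimes V^{\otimes(t-i)}\big).
$$

Let $V'$ and $z_j'$ be the values of $V$ and $z_j$ at a second point $(w',w_0')$. By the binomial theorem,

$$
\langle\Theta_j,V'^{\otimes t}\rangle=\big(z_j'-z_j\langle V,V'\rangle\big)^t=\langle\eta_j^{\otimes t},V'^{\otimes t}\rangle .
$$

Hence $R_{t,j}=\Pi\,\mathrm{Sym}(\Theta_j\otimes V^{\otimes(D-t)})$ identically. Taking $V'=V$ also shows that $\Theta_j[V^{\otimes t}]\equiv0$.

Let $\Theta=\sum_jb_j\Theta_j$. Cauchy–Schwarz for the first term of $\Theta_j$, and orthogonality of the $e_{j,i}$ for the others, give $\|\Theta\|^2\le_*Cn\|b\|^2$. The term $i=0$ of Lemma 8 vanishes for $\Theta$, so

$$
\Big\|\sum_jb_jR_{t,j}\Big\|^2\le_*(1-\pi_0)\|\Theta\|^2\le_*C\,\frac nD\,\|b\|^2 .\tag{A.6}
$$

*Combining the bounds.* Let $\Pi_t$ project onto the eigenvectors of $K_t$ with eigenvalue above $n/D$. Apply (A.5) to $(I-\Pi_t)b$ and (A.6) to $\Pi_tb$. This proves the claim with

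$$
\Gamma_t=(I-\Pi_t)K_t+\frac nD\Pi_t .
$$

This matrix has norm at most $n/D$. It also satisfies $\Gamma_t\preceq K_t$, so its diagonal entries are at most $\rho^t$. ∎

We now finish the proof of Theorem 3 in three steps.

*Step 1: squaring.* Let $X$ be the matrix with rows $x_j^\top$, and let $K=X(I+X^\top X/n)^{-1}X^\top$. Then $0\preceq K\preceq nI$, $K_{jj}\le N$ and $(K^2)_{jj}\le nN$. Let

$$
Y_0=\sum_{i,j}\sigma_i\sigma_jK_{ij}(z_iz_j)^{2q}.
$$

For every $\lambda>0$,

$$
\sum_j\sigma_jz_j^s=\Big\langle w,\sum_j\sigma_jz_j^{2q}x_j\Big\rangle\le_*\frac\lambda2\Big(\|w\|^2+\frac1n\sum_jz_j^2\Big)+\frac{Y_0}{2\lambda}\le_*\frac{\lambda(q+1)}2+\frac{Y_0}{2\lambda}.
$$

It therefore suffices to show that $\mathbb E\,\mathsf S(Y_0)\lesssim nD\rho^{s/2}\log(nd)$.

*Step 2: decoupling.* The diagonal terms of $Y_0$ contribute at most $nN\le nD\rho^{s/2}$. The off-diagonal sum is four times the average, over uniformly random $I\subset[n]$, of the sum over $i\in I$ and $j\notin I$. In that sum we may replace $\sigma_j$ by an independent copy $\sigma_j'$. The missing terms $\sigma_i\sigma_j'$ have conditional mean zero, so Jensen's inequality lets us restore them. Thus

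$$
\mathbb E\,\mathsf S(Y_0)\le nN+4\,\mathbb E\,\mathsf S(Y_0'),\qquad Y_0'=\sum_{i,j}\sigma_i\sigma_j'K_{ij}(z_iz_j)^{2q}.
$$

*Step 3: the variance.* Condition on $\sigma'$ and put $G_i=\sum_j\sigma_j'K_{ij}\bar H_j$. Apply Lemma 7 to the matrices $H_i\otimes G_i$, and evaluate on $\psi\otimes\psi$. By (A.4) and Lemma 10,

$$
Y_0'\le_*\frac\Lambda\theta+C\theta\rho^q\sum_i\|G_i\psi\|^2\le_*\frac\Lambda\theta+C'\theta\rho^q\sum_{t=0}^q\sum_{j,l}\sigma_j'\sigma_l'(L_t)_{jl}(z_jz_l)^{2q-t},
$$

where $L_t=K^2\circ\Gamma_t$ is the entrywise product.

Each $L_t$ is positive semidefinite with diagonal entries at most $nN\rho^t$. For positive semidefinite matrices, Schur's bound gives $\|A\circ A'\|\le\|A'\|\max_jA_{jj}$. Hence $\|L_t\|\le n^2\rho$ for $t\ge1$, and also $\|L_0\|=\|K^2\|\le n^2$.

Apply Lemma 9 with $a=q-t$ and $b=q$. It bounds $\mathbb E\,\mathsf S$ of the $t$-th double sum by a constant times

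$$
\big(n^2N\rho^q+Dn^2\rho^{q+1}\big)\log(nd)=2n^2D\rho^{q+1}\log(nd).
$$

Therefore

$$
\mathbb E\,\mathsf S(Y_0')\lesssim D\log(nd)\big(\theta^{-1}+\theta n^2\rho^{2q+1}\big).
$$

The choice $\theta=1/(n\rho^{s/2})$ completes the proof. ∎

### A.4 Proof of Theorem 1

*Running time.* The constraints (3.1) define a spectrahedron of size $n\,d^{O(D)}$. It is bounded because $\|w\|^2+w_0^2\le_*q+1$. Modulo the equality constraint it is strictly feasible: take $w$ uniform in a small ball and give $w_0$ a random sign. The ellipsoid method therefore finds a feasible $1/n$-minimizer in time $\mathrm{poly}(n)\,d^{O(D)}$, up to logarithms of $N$ and $B$.

*Generalization.* Attach to the query its unseen label, so that the $n$ pairs are i.i.d. Let $\mathcal C\subset\mathbb R^n$ be the set of feasible vectors $(f_j)$. Let $\hat J$ and $\hat J'$ be the average losses on the first and second halves. Because of the shuffle, $\mathbb EJ(\hat f)=\mathbb E\hat J'(\hat f)$.

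Permuting the points only permutes the coordinates of $\mathcal C$. We may therefore swap each pair $j$ with the pair $j+n/2$ at random. Together with (A.2), this gives

$$
\mathbb E\sup_{\mathcal C}(\hat J'-\hat J)\le\frac4n\,\mathbb E\sup_{\mathcal C}\sum_{j\le n}\sigma_jf_j\le\frac{8B}n\,\mathbb E\,\mathsf S\Big(\sum_j\sigma_jz_j^s\Big).
$$

By Theorem 3, the right-hand side is at most the claimed bound.

*Comparison with $f$.* With probability at least $1-1/n$, all $n$ points satisfy the two inequalities in the hypothesis. On this event $(f(x_j))_j\in\mathcal C$. Indeed, let $\tilde{\mathbb E}_1$ and $\tilde{\mathbb E}_2$ put masses $(a_i)_+/B$ and $(a_i)_-/B$ at $w=v_i$, and their remaining mass at $w=0$. Hence $\hat J(\hat f)\le\hat J(f)+1/n$.

Off this event we use $0\in\mathcal C$, which costs at most an additional $\frac2n\sum_{j\le n/2}|f(x_j)|$. By Cauchy–Schwarz,

$$
\mathbb E\hat J(\hat f)\le J(f)+1/n+B/\sqrt n .
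$$

Adding the generalization bound proves the theorem. ∎

### A.5 Proof of Corollary 2

(a) The polynomials $(\langle b,z\rangle+b_0)^s$, with $(b,b_0)$ a unit vector, span the polynomials of degree at most $s$ on $\mathbb R^k$. Fix a basis among them.

For $R\ge1$, put $\bar x=(x/r_x,1)/R$. Then $g(Ux/r_x)$ is a ridge polynomial in $\bar x$ of weight $O(R^s)$. Its directions have the form $v=(U^\top b,b_0)$ and satisfy

$$
\|v\|\le1,\qquad\langle v,\bar x\rangle^2\le\big(1+\|Ux\|^2/r_x^2\big)/R^2 .
$$

With $R=C\sqrt{\log n}$, Assumption 1 gives the hypotheses of Theorem 1 for $N=d_{\rm eff}$. With $R$ a large constant, it gives the moment hypotheses of Theorem 5 for the same $N$.

(b) Let $Z=Ux/r_x$. We approximate $g$ in $L^1(Z)$ in three steps, each with error $O(\varepsilon)$.

First, multiply $g$ by an $O(\varepsilon)$-Lipschitz cutoff that equals 1 on $\|z\|\le1/\varepsilon$ and vanishes outside $\|z\|\le2/\varepsilon$. The product is $O(1)$-Lipschitz, and its absolute value has integral $O(\varepsilon^{-k-1})$.

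Second, convolve with $\varepsilon^{-k}\varphi(\cdot/\varepsilon)$, where $\varphi$ is a real Schwartz function of integral one whose Fourier transform is supported in the unit ball. The result has the form

$$
\int_{\|\omega\|\le1/\varepsilon}e^{i\langle\omega,z\rangle}\hat g(\omega)\,d\omega,\qquad\int|\hat g|\lesssim\varepsilon^{-2k-1}.
$$

Third, replace the exponential by its Taylor polynomial of degree $s-1$. With constants independent of $s$, the error is at most

$$
C\varepsilon^{-2k-1}\,\frac{\varepsilon^{-s}\,\mathbb E\|Z\|^s}{s!}\le C\varepsilon^{-2k-1}\Big(\frac{C}{\varepsilon\sqrt s}\Big)^s .
$$

This is at most $\varepsilon$ for some even $s=O(\varepsilon^{-2})$. The coefficients of the resulting polynomial are bounded in terms of $\varepsilon$ and $k$. Since the loss is Lipschitz, part (a) applies. For the last claim, take $D=s\vee\lceil d_{\rm eff}^{1-2\delta/(s-2)}\rceil$. ∎

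### A.6 Proof of Proposition 4

For $y=\pm1$, the zero predictor has loss $\ell_0=\sqrt2-1$. With independent uniform labels, convexity shows that every predictor has risk at least $\ell_0$. Under (3.2), the map $t\mapsto J(t\chi_u)$ does not depend on $d$ and has negative derivative at zero. So some constant multiple of $\chi_u$ has risk $\ell_0-2\varepsilon_0$, for a constant $\varepsilon_0>0$.

Run the learner, clip its prediction to $[-1,1]$, and record the loss on one fresh sample. Clipping does not increase the loss. This bounded statistic has mean at most $\ell_0-\varepsilon_0$ under (3.2), and at least $\ell_0$ under uniform labels. Averaging $O(\varepsilon_0^{-2})$ repetitions on fresh samples distinguishes the two cases, contradicting the conjecture. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 5

Write $\varepsilon=\varepsilon_n$ and $H_i=H(x_i)$, and let

$$
Q=\mathbb EH(x)^2,\qquad\hat Q=\frac1n\sum_iH_i^2 .
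$$

As in the factorization of [BM03], the network depends on $W$ only through $P=\frac1m\sum_jw_jw_j^\top$. Let $J(P)$ and $\hat J(P)$ be the population and empirical risks of $x\mapsto\langle H(x),P\rangle$. The objective is the convex function

$$
\Phi(P)=\hat J(P)+\frac3\iota\langle\hat Q,P\rangle+6\varepsilon\,\mathrm{tr}P .
$$

Put $c_1=21B/\varepsilon$. We will use six events, each of probability at least $0.99$.

**Approximation.** Let $\psi_i$ be $(v_i^{\otimes D},0)$ if $a_i>0$ and $(0,v_i^{\otimes D})$ otherwise. Let $P^*=\sum_i|a_i|\psi_i\psi_i^\top$, so that $\mathrm{tr}P^*\le B$.

Write $A_0(x)=\mathsf a_q(x)^\top\mathsf a_q(x)$ and $z=\langle v_i,x\rangle$. Lemma 8 and Hölder's inequality give

$$
\mathbb E\|A_0(x)v_i^{\otimes D}\|^2\le\mathbb E\big[z^{2q}(z^2+q\|x\|^2/D)^q\big]\le(1+qN/D)^q=\iota\varepsilon .
$$

We have $0\preceq A_0-A\preceq A_0^2/\iota$ and $A^2\preceq A_0^2$. It follows that

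$$
\mathbb E|\langle H(x),P^*\rangle-f(x)|\le B\varepsilon,\qquad\langle Q,P^*\rangle\le B\iota\varepsilon .
$$

Also, $\hat J(f)-\hat J(0)$ has variance at most $B^2/n\le B^2\varepsilon^2$. By the inequalities of Markov and Chebyshev,

$$
\Phi(P^*)-\hat J(0)\le J(f)-J(0)+O(B\varepsilon).\tag{B.1}
$$

**Generalization.** Define

$$
\Delta=\sup_{P\succeq0,\ \mathrm{tr}P\le c_1}\Big\{(J-\hat J)(P)-(J-\hat J)(0)-\frac1\iota\langle Q+\hat Q,P\rangle-4\varepsilon\,\mathrm{tr}P\Big\}\ge0 .
$$

Apply symmetrization, then (A.2), then Lemma 7 with $\theta=2/\iota$:

$$
\mathbb E\Delta\le2\,\mathbb E\sup_P\Big\langle\frac1n\sum_i\sigma_iH_i-\frac{\hat Q}\iota-2\varepsilon I,\ P\Big\rangle\le\frac{c_1\iota}n\,\mathbb E(\Lambda-4\Lambda_0)_+\le\frac{21B}{\Lambda_0}\cdot2Me^{-4\Lambda_0}\le B\varepsilon .
$$

So $\Delta\le100B\varepsilon$ with probability at least $0.99$.

For $0\preceq X\preceq I$ we have $\log\mathbb Ee^{-X}\preceq\mathbb Ee^{-X}-I\preceq-\frac12\mathbb EX$. Apply (A.1) to the matrices $-H_i^2/\iota^2$. With probability at least $0.99$, this gives $Q\preceq2\hat Q+2\iota\varepsilon I$. On these two events, every $P\succeq0$ with $\mathrm{tr}P\le c_1$ satisfies

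$$
J(P)-J(0)\le\Phi(P)-\hat J(0)+100B\varepsilon .\tag{B.2}
$$

**Convergence.** Work on the event $\hat J(0)\le100B$. The gradient $G=\nabla\Phi(P)$ satisfies $\|G\|\le10\iota$ for every $P$. Set

$$
\vartheta=\frac1{2\beta},\qquad c_0=\frac{\vartheta}{20\iota},\qquad F(P)=\Phi(P)-\vartheta\log\det P .
$$

Choose $\beta$ so that $\vartheta M(30\iota+\log(1/\vartheta))+\vartheta c_1\le\varepsilon$. Since $\log\det P\le\mathrm{tr}P$, we have $F(P)\ge5\varepsilon\,\mathrm{tr}P$. The matrix $\bar P=P^*+\vartheta I$ satisfies $F(\bar P)\le\Phi(P^*)+\varepsilon$.

Below, "poly" denotes a polynomial in $(M,n,B)$ that does not depend on $\eta$ or $m$. The update (4.1) gives

$$
\begin{aligned}P_{l+1}&=(I-2\eta G)P_l(I-2\eta G)+4\eta\vartheta I+E_l\\&=P_l-2\eta\big(\nabla F\,P_l+P_l\nabla F\big)+4\eta^2GP_lG+E_l ,\end{aligned}
$$

with gradients taken at $P_l$. Given the past, $E_l$ has mean zero, and $\mathbb E\|E_l\|_F^2\le\mathrm{poly}/m$ as long as $\mathrm{tr}P_l\le c_1$.

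Take $m$ polynomial in $M$, $n$, $B$, $1/\eta$ and the number of steps. By Chebyshev's inequality, with probability at least $0.99$ we have $\vartheta I\preceq P_0\preceq3\vartheta I$, and $\|E_l\|_F\le\eta^2$ at every step with $\mathrm{tr}P_l\le c_1$. In particular, $F(P_0)\le101B$.

Suppose $P_l\succeq c_0I$ and $\mathrm{tr}P_l\le c_1$. The first form of the update gives

$$
P_{l+1}\succeq\big((1-40\eta\iota)c_0+4\eta\vartheta-\eta^2\big)I\succeq c_0I .
$$

The Hessian of $F$ is bounded by $M\iota^2+\vartheta/c_0^2$ on $\{P\succeq c_0I\}$. The second form of the update therefore gives

$$
F(P_{l+1})\le F(P_l)-4\eta c_0\|\nabla F(P_l)\|_F^2+\mathrm{poly}\cdot\eta^2 .
$$

Run $\mathrm{poly}/\eta$ steps, with $\eta$ inverse polynomial and small enough that the error terms sum to at most $\varepsilon$. Then $F\le102B$ throughout, so $\mathrm{tr}P_l\le c_1$ is preserved by induction.

If $F(P_l)>F(\bar P)+\varepsilon$, convexity gives $\|\nabla F(P_l)\|_F\ge\varepsilon/(c_1+\mathrm{tr}\bar P)$, and $F$ decreases by at least $\eta/\mathrm{poly}$. Since $F\ge0$, it reaches $F(\bar P)+\varepsilon$ within $\mathrm{poly}/\eta$ steps. Afterwards it stays below $F(\bar P)+2\varepsilon$. At the last step,

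$$
\Phi(P_l)\le F(P_l)+\vartheta c_1\le\Phi(P^*)+4\varepsilon .
$$

Combining this with (B.1) and (B.2) proves the theorem. ∎

### B.2 Proof of Theorem 6

We exhibit a bottleneck, in the spirit of the free energy wells of [BGJ20]. Hypercontractivity in $u$ takes the place of any information about the manifold.

The network vanishes at $\mu=\tau$, so $\mathcal J'[\tau]=-h_u$, where

$$
h_u(w)=2^{-3/2}\,\mathbb E_x[\chi_u(x)\Psi(x;w)].
$$

Thus $\nu_\tau=e^{\beta h_u}\tau/Z$ for a normalizing constant $Z$. Note that $\int h_u\,d\tau=0$ and $\|\nabla h_u\|\le L_\Psi$.

**Tails of $h_u$.** Fix $w$. Then $h_u(w)$ is a multilinear polynomial of degree $s$ in the signs of $u$. By Parseval's identity and Jensen's inequality,

$$
\mathbb E_uh_u(w)^2\le\iota^2\binom ds^{-1}\le\iota^2(s/d)^s .
$$

On the hypercube, a polynomial of degree $s$ satisfies $\|h\|_r\le r^{s/2}\|h\|_2$ for $r\ge2$ [OD14, Theorem 9.21]. For $1\le a\le D$, the hypothesis on $\beta\iota$ then gives $\beta\|h\|_{4a}\le a/e$. By Markov's inequality,

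$$
\mathbb P_u\big(\beta|h_u(w)|>a\big)\le e^{-4a}.
$$

Integrating this tail gives $\mathbb E_u\exp\big(\min(\beta|h_u(w)|,D+1)\big)\le8$.

Now integrate over $w\sim\tau$ and apply Markov's inequality three times. For at least 70% of the vectors $u$,

$$
\tau(\beta|h_u|>1)\le\tfrac12,\qquad\tau(\beta|h_u|>D)\le10e^{-4D},\qquad\int_{\{\beta h_u<D+1\}}e^{\beta h_u}\,d\tau\le80 .\tag{B.3}
$$

**The bottleneck.** By convexity of $\mathcal J$ and the Gibbs variational principle, every $\mu$ satisfies

$$
\mathcal F_\beta(\mu)-\mathcal F_\beta(\tau)\ge-\int h_u\,d\mu+\beta^{-1}\mathcal H(\mu\,|\,\tau)\ge-\beta^{-1}\log Z .
$$

If the first alternative of the theorem fails, then $Z\ge e^6>400$.

Let $\phi=\min\big(1,(\beta h_u-D)_+\big)$. By (B.3),

$$
\nu_\tau(\phi=1)\ge\frac12,\qquad\nu_\tau(\phi=0)\ge\frac1{2eZ},\qquad\int\|\nabla\phi\|^2\,d\nu_\tau\le\frac{10\,e^{1-3D}\beta^2L_\Psi^2}{Z}.
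$$

The first two bounds give $\mathrm{Var}_{\nu_\tau}(\phi)\ge1/(4eZ)$. A log-Sobolev inequality implies the Poincaré inequality $\mathrm{Var}_{\nu_\tau}(\phi)\le C_{\rm LSI}\int\|\nabla\phi\|^2d\nu_\tau$. Therefore

$$
C_{\rm LSI}(\nu_\tau)\ge\frac{e^{3D}}{40e^2\beta^2L_\Psi^2}\ge\frac{e^{3D}}{300\,\beta^2L_\Psi^2}.\qquad∎
$$
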